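# Shared Seeds Meet Hard-Thresholding: The Price of Irrelevant Features in Black-Box Linear Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies (ES) learn from episodic returns alone, and they deteriorate when observations are padded with irrelevant features. We determine how many episodes this padding costs. Fix any finite-horizon environment with bounded, possibly discontinuous returns and $k$ features that obey a sub-Gaussian bound uniformly in the actions. Hide these features among $d-k$ Gaussian distractors, and search over linear Gaussian policies for a target return that requires the features, excluding finitely many critical targets.

With independent episodes, the optimal cost is $\Theta(d^\ell)$ for an explicit integer $1\le\ell\le k$. Hence no form of hard-thresholding makes it sublinear. This hierarchy collapses when random seeds can be reused and the return is integrable in the actions. If features that react to the actions suffice for the target, $O(\log d)$ episodes are enough. Otherwise, under a nondegeneracy condition, the cost is $d$ up to a logarithmic factor. The logarithmic bound comes from a new ES that amplifies neutral mutations and then keeps the *smallest* weights. A two-step task with binary rewards costs $\Theta(d^k)$ episodes without seed reuse and $\Theta(\log d)$ with it. Constants depend on the environment and the target.

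## 1 Introduction

Evolution strategies perturb the parameters of a policy and look only at the resulting returns [Wierstra et al., 2014; Salimans et al., 2017]. With linear policies they are competitive in continuous control [Mania et al., 2018]. They suffer, however, when many input features are irrelevant. Gao et al. [2024] showed this by appending Gaussian noise to the observations of Mujoco tasks, a setting also studied by Grooten et al. [2023]. Their method NESHT hard-thresholds the parameters after every ES step and recovers much of the lost performance.

Existing theory does not say how much can be gained in this way. The guarantee of Gao et al. concerns stationary points of a smoothed fitness, and feature selection enters their analysis as a hypothesis. Zeroth-order methods with weak dependence on the dimension rely on convexity conditions or on few active variables [Wang et al., 2018; de Vazelhes et al., 2022; 2025]. Here the fitness is nonconcave, and it depends on every weight, because a weight on a noise feature injects noise into the action. This leaves the basic question open:

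*If the $k$ features of an environment are hidden among $d$, how many episodes does the best return-only method need to reach a given return?*

We answer it for linear Gaussian policies, with the environment fixed and $d\to\infty$. Call a feature *endogenous* if it reacts to the actions, and *exogenous* if it does not. For noncritical targets that require some feature, the costs are as follows.

| Target | Fresh seeds | Shared seeds |
|---|---|---|
| Endogenous features suffice | $\Theta(d^\ell)$ | $O(\log d)$, tight for finite-valued returns |
| An exogenous feature is needed | $\Theta(d^\ell)$ | between $\Omega(d/\log d)$ and $O(d\log d)$ |

The integer $\ell\ge1$ is the number of features that must be discovered simultaneously. The fresh-seed column needs only bounded returns and uniformly light-tailed features. The shared-seed column also needs a return that is integrable in the actions, and its second row needs a nondegeneracy condition. Neither column assumes any continuity of the dynamics or the rewards.

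With independent rollouts, as in the analysis of NESHT, sparse policies attain the optimal order, but that order is at least linear in $d$. Seed reuse can reduce it exponentially. On a fixed seed, the distractors affect the actions through a bounded number of linear combinations, so their effects can be made to cancel. They cannot cancel the effect of an endogenous feature. A very large perturbation that leaves the return unchanged therefore marks such a feature by a small weight.

The closest precedent for the exponent $\ell$ is the leap complexity of Abbe et al. [2023]. Joshi et al. [2024] proved that a leap exponent governs the statistical-query complexity of learning sparse functions over product distributions, and our definition follows theirs. Our lower bound concerns sampled returns of a closed-loop system, whereas theirs concerns adversarially perturbed expectations. Costs linear in the dimension are known in adaptive sensing [Arias-Castro et al., 2013], and Vemula et al. [2019] compare the dimension dependence of parameter-space and action-space exploration.

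Logarithmic dependence on the number of exogenous features is known for tabular and certain linear systems [Efroni et al., 2022a; 2022b], and simulator resets are known to help under exogenous noise [Mhammedi et al., 2024]. Those learners see the observations. Ours sees one number per episode, possibly a single bit.

## 2 Preliminaries

**Seeded decision process.** An environment has horizon $H$, actions $a=(a_1,\dots,a_H)\in\mathbb R^{pH}$, and a random element $\omega$ of a standard Borel space. It is given by Borel maps
$$s_t(a;\omega)\in\mathbb R^k,\qquad R(a;\omega)\in[0,1].$$
The *native features* $s_t$ depend on $a$ only through $a_{<t}=(a_1,\dots,a_{t-1})$, and $R$ is the return. Finite-horizon Markov decision processes with bounded rewards take this form after rescaling, with $\omega$ collecting their randomness [Ng and Jordan, 2000].

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a matrix $W$, $W_j$ is its $j$-th column, and $W_A$ is $W$ with the columns outside $A$ set to zero. The letter $K$ denotes constants that may change from line to line. These, and the constants in $O,\Omega,\Theta$, may depend on the environment and the target, but not on $d$.

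## 3 Black-Box Policy Search with Irrelevant Features

### 3.1 The objective

**Fitness.** An unknown injection $\iota:[k]\to[d]$, the *placement*, determines the observation $x_t\in\mathbb R^d$. We have $x_{t,\iota(j)}=s_{t,j}$, and the other coordinates are independent $\mathcal N(0,1)$ *distractors* $\xi_{t,i}$. A policy $\theta\in\mathbb R^{p\times d}$ plays
$$a_t=\theta x_t+z_t,\qquad z_t\sim\mathcal N(0,I_p).$$
Any fixed positive exploration variance reduces to this case by rescaling the actions. The fitness $F_\iota(\theta)$ is the expected return.

**Fresh and shared seeds.** There are two independent i.i.d. sequences, one of environment seeds $(\omega,\xi)$ and one of exploration seeds $z$. For each episode the learner chooses a policy and one index from each sequence. It observes only the return. With *fresh seeds*, no index is used twice. With *shared seeds*, indices may be reused.

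Let $N_{\rm fresh}(d,v)$ and $N_{\rm shared}(d,v)$ be the smallest episode budgets with which some adaptive randomized learner, for every placement, outputs $\theta$ satisfying $F_\iota(\theta)>v$ with probability at least $2/3$. The learner may know the environment, which strengthens the lower bounds. Remark 3 removes this knowledge from the upper bounds.

**The value of a set of features.** Call a pair $(W,C)$, with $W\in\mathbb R^{p\times k}$, *admissible* if $C-WW^\top\succeq I$. Let $Q(W,C)$ be the law of the return when $a_t$ equals $Ws_t$ plus independent $\mathcal N(0,C-WW^\top)$ noise. The return of a policy $\theta$ has law $Q(W,C)$ with
$$W_j=\theta_{\iota(j)},\qquad C=I+\theta\theta^\top. \tag{1}$$
Passing from $Q(W,C)$ to $Q(W_A,C)$ replaces the observed features outside $A$ by distractors.

Let $V(A)$ be the supremum of the mean of $Q(W_A,C)$ over admissible pairs. It is nondecreasing in $A$. Targets below $V(\emptyset)$ need no native feature, and targets above $V([k])$ are unattainable.

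**Which features can be discovered?** Call $A\subseteq[k]$ *$\ell$-closed* if
$$Q(W_{A\cup T},C)=Q(W_A,C)\quad\text{for all admissible }(W,C)\text{ and all }|T|\le\ell .$$
The set $[k]$ is $\ell$-closed. If $A$ and $A'$ are $\ell$-closed, so is $A\cap A'$. Indeed, for $W$ supported on $(A\cap A')\cup T$ with $|T|\le\ell$,
$$Q(W,C)=Q(W_A,C)=Q(W_{A\cap A'},C).$$
Hence there is a smallest $\ell$-closed set $A_\ell$. These sets satisfy $\emptyset=A_0\subseteq\dots\subseteq A_k$ and $V(A_k)=V([k])$.

**Endogenous features.** Feature $j$ is *endogenous* if, with positive probability over $\omega$, some $s_{t,j}(\cdot;\omega)$ is not Lebesgue-almost everywhere constant on $\{a:R(a;\omega)>0\}$. Let $\mathcal E$ be the set of endogenous features. Feature $j$ is *exogenous* if, almost surely, none of the $s_{t,j}$ depends on $a$. Typical examples are a joint angle and a randomly drawn goal position, respectively.

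### 3.2 Our proposal: neutral drift with hard-thresholding

**Polynomial mutations.** Put $r=H+2$. For $y\in\mathbb R^r$, let $P_y(i)=\sum_{l=1}^r y_l\,i^{l-1}$. Given $\mathcal I\subseteq[d]$, let $\theta(y)$ be the policy whose first row has entries $P_y(i)$ for $i\in\mathcal I$, all other entries being zero. A nonzero $P_y$ has at most $r-1$ roots, so it can mark coordinates, like an error-locator polynomial [Peterson, 1960].

**Neutral drift.** A mutation is *neutral* if it barely changes the return on common seeds. Algorithm 1 stretches its mutation distribution along neutral mutations and contracts it when it finds none. We write $f(\theta;z)$ for the return on the current environment seed.

> **Algorithm 1: Neutral drift with hard-thresholding**
>
> **Input:** tolerance $\tau$, population size $n$, number of rollouts $N$.
>
> 1. Draw one environment seed and use it throughout.
> 2. Put each coordinate in $\mathcal I$ independently with probability $1/k$. Set $B=d^{-(r+2)}I_r$.
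> 3. Repeat for $G=\lceil10r^2\log_2d\rceil$ generations:
>    - Draw uniform unit vectors $u_1,\dots,u_n\in\mathbb R^r$ and new exploration seeds $z^1,\dots,z^N$.
>    - Compute $\widehat D_i=\frac1N\sum_{l}|f(\theta(Bu_i);z^l)-f(0;z^l)|$, and let $i$ minimize $\widehat D_i$.
>    - If $\widehat D_i\le\tau$, set $B\leftarrow B(I+u_iu_i^\top)$. Otherwise set $B\leftarrow B/2$.
> 4. Let $y$ be the longest column of $B$. Return the $r-1$ coordinates of $\mathcal I$ with the smallest $|P_y(i)|$, or all of $\mathcal I$ if it has fewer.

**Relation to earlier methods.** Fixing seeds is a standard device in policy search [Ng and Jordan, 2000]. The update of $B$ is a form of covariance adaptation [Kjellström and Taxén, 1981; Hansen and Ostermeier, 2001]. Low-dimensional linear structure has been exploited in ES [Choromanski et al., 2019] and in property testing under a surface-area bound [De et al., 2019]. To use these ideas for feature selection, we must show that a merely measurable return distinguishes feedback from cancelled noise. We must also show that the process tolerates errors in a small constant fraction of its generations.

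## 4 Complexity Analysis

### 4.1 Assumptions

**Assumption 1 (Light-tailed features).** There is a measurable $M(\omega)$ with $|s_t(a;\omega)|\le M(\omega)$ for all $a,t$, and $\mathbb E e^{cM^2}<\infty$ for some $c>0$.

**Assumption 2 (Integrable return).** Almost surely, $\int R(a;\omega)\,da<\infty$.

**Assumption 3 (Nondegeneracy).** Every native feature is endogenous or exogenous.

**Remark 1.** Assumption 1 covers bounded features and Gaussian contexts. It excludes linear systems whose actuators never saturate. Assumption 2 holds for the indicator of a success set of finite volume, and for a bounded reward minus a quadratic control cost, clipped at zero. Assumption 3 excludes features that react to the actions only on null sets or only where the return is zero. It is automatic if $R>0$ and the features are continuous in $a$.

### 4.2 Information in one episode

The first lemma bounds what any single policy, sparse or dense, reveals about undiscovered features. With $W,C$ as in (1), put
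$$c_A(\theta,\iota)=\min\{1,\ \chi^2(Q(W,C)\,\|\,Q(W_A,C))\}.$$

**Lemma 1.** *Under Assumption 1, let $\ell\ge1$, let $A$ be $(\ell-1)$-closed, and let $d\ge2k$. Fix $\iota$ on $A$ and extend it uniformly at random. Then*
$$\sup_\theta\ \mathbb E_\iota\, c_A(\theta,\iota)\le Kd^{-\ell}.$$

*Proof.* See Appendix A.1. ∎

Every set is $0$-closed, so the case $\ell=1$ always applies. Since total variation is at most $\min\{1,\sqrt{\chi^2}\}$, we also have
$$F_\iota(\theta)\le V(A)+\sqrt{c_A(\theta,\iota)}. \tag{2}$$

### 4.3 Neutral mutations locate endogenous features

Fix $\omega$ with $0<\int R<\infty$, and let $\mu$ be the probability measure with density proportional to $R$. Call a Borel map $h:\mathbb R^{pH}\to\mathbb R^{pH}$ *causal* if each $h_t$ depends only on $a_{<t}$. Then $S_h(a)=a-h(a)$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. The feedback rule $a_t=z_t+h_t(a)$ produces the actions $S_h^{-1}z$. Define
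$$D(h)=\mathbb E_z\,|R(S_h^{-1}z)-R(z)|.$$

**Lemma 2.** *Let $h_1,h_2,\dots$ be causal maps.*

*(i) If $\sup_a|h_n(a)|\to0$, then $D(h_n)\to0$.*

*(ii) If $D(h_n)\to0$, then $h_n\to0$ in $\mu$-probability.*

*Proof.* See Appendix A.2. ∎

Part (ii) says that a nonzero causal feedback cannot preserve an integrable return. It yields a screening guarantee in which the distractors need not be Gaussian, independent, or independent of $\omega$.

**Theorem 1 (Screening).** *Let Assumptions 1 and 2 hold, and let the distractors be any array $\xi$ determined by the environment seed.*

*(a) Suppose $\max_{t,i}|\xi_{t,i}|\le d$ with probability $1-o(1)$. There are $\tau,n,N,c>0$, depending only on the environment, such that for large $d$ and each $j\in\mathcal E$, the output of Algorithm 1 contains $\iota(j)$ with probability at least $c$. Thus, for fixed $\delta>0$, $O(\log d)$ episodes give a list of $O(1)$ coordinates that contains $\iota(\mathcal E)$ with probability at least $1-\delta$.*

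*(b) Suppose that almost surely $R$ and $s$ are real analytic in $a$, $R\not\equiv0$, and every endogenous feature is nonconstant in $a$. Put $m=\lceil ek\log(2k/\delta)\rceil$. With exact returns and a sufficiently small finite-difference step, $m(H+1)(H+3)$ episodes give a list of at most $m(H+1)$ coordinates that contains $\iota(\mathcal E)$ with probability at least $1-\delta$. Only the step depends on $d$ and on the law of the distractors.*

*Proof.* See Appendix A.3. ∎

### 4.4 Episode complexity

**Theorem 2 (Fresh seeds).** *Under Assumption 1, if $1\le\ell\le k$ and $V(A_{\ell-1})<v<V(A_\ell)$, then*
$$N_{\rm fresh}(d,v)=\Theta(d^\ell).$$
*The upper bound uses only policies with at most $k+p$ nonzero columns.*

**Theorem 3 (Shared seeds).** *Let Assumptions 1 and 2 hold.*

*(a) If $V(\emptyset)<v<V(\mathcal E)$, then $N_{\rm shared}(d,v)=O(\log d)$. If moreover $R$ takes finitely many values, then $N_{\rm shared}(d,v)=\Theta(\log d)$.*

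*(b) If Assumption 3 also holds and $V(\mathcal E)<v<V([k])$, then*
$$\Omega(d/\log d)\le N_{\rm shared}(d,v)\le O(d\log d).$$
*The lower bound in (b) does not need Assumption 2, and it improves to $\Omega(d)$ if $M$ is bounded.*

*Proof.* See Appendices A.4 and A.5. ∎

**Remark 2 (Consequence for NESHT).** Theorem 2 applies to every method that uses only the returns of independent rollouts. No choice of smoothing radius, population size, fitness shaping or sparsity level makes the cost $o(d)$ for a target between $V(\emptyset)$ and $V([k])$. The theorem also holds for deterministic linear policies. For these, drop $I$ from (1) and from the definition of admissibility, and use pseudoinverses of $\Gamma_S$ in Appendix A.1.

**Remark 3 (Unknown environments).** In each seed protocol, a single learner that is given only $v$ and the dimensions attains the upper bounds of Theorems 2 and 3 for every environment they cover. With probability at least $2/3$, it stops within the stated order of episodes and outputs a policy of fitness above $v$. See Appendix A.6.

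## 5 Examples

### 5.1 Every exponent occurs, and seed reuse can remove it

**Corollary 1.** *For every $k\ge1$ there are a target $v$ and an environment with $H=2$, $p=1$ and binary returns, satisfying Assumptions 1–3, such that*
$$N_{\rm fresh}(d,v)=\Theta(d^k),\qquad N_{\rm shared}(d,v)=\Theta(\log d).$$

*Proof.* Choose $a^*\in\mathbb R^2$ with $|a^*|^2=8$ and $\mathrm{He}_k(a_2^*/2)\ne0$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. Let $\omega$ consist of independent $g,g',g''\sim\mathcal N(0,I_k)$ and an independent exponential variable $\rho$ of mean $2$. Set $s_1=g$. Set $s_2=g'$ if $a_1\ge a_1^*$, and $s_2=g''$ otherwise. The return is
$$R=\mathbf 1\{|a-a^*|^2\le\rho\}\cdot\mathbf 1\Big\{\prod_js_{2,j}>0\Big\}.$$
Assumptions 1 and 2 are immediate. With probability $1/4$, the set $\{R>0\}$ is a whole disc, on whose two halves each $s_{2,j}$ takes different values. Hence $\mathcal E=[k]$.

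The vector $s_2$ is standard Gaussian and independent of $a_1$. With $\psi(u)=e^{-u^2/2}$, the Bernoulli law $Q(W,C)$ therefore has mean
$$\tfrac12\,\mathbb E\psi(a_1-a_1^*)\cdot\mathbb E\Big[\psi(a_2-a_2^*)\Big(1+\prod_j\operatorname{sign}s_{2,j}\Big)\Big].$$
If some $W_j=0$, the product of signs contributes nothing, and the mean is $e^{-4/(1+C)}/(2(1+C))$. Thus $A_{k-1}=\emptyset$, and $V(\emptyset)$ is attained at $C=3$.

Now take $C=3$ and $W=\epsilon(\pm1,1,\dots,1)$. Let $\bar\psi(u)=\frac12e^{-(u-a_2^*)^2/8}$. Integrating out the action noise and applying Taylor's formula gives
$$\mathbb E\Big[\psi(a_2-a_2^*)\prod_j\operatorname{sign}s_{2,j}\Big]=\pm(2/\pi)^{k/2}\,\bar\psi^{(k)}(0)\,\epsilon^k+O(\epsilon^{k+1}).$$
The derivative is nonzero by the choice of $a^*$. A suitable sign and a small $\epsilon$ give $V([k])>V(\emptyset)$. Apply Theorems 2 and 3(a) to any $v$ between these values. ∎

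### 5.2 Integrability cannot simply be dropped

Take $k=p=1$, $H=3$, a uniform random sign $g$, and
$$(s_1,s_2,s_3)=(0,\ g+\sin a_1,\ -\sin a_1),\qquad R=\mathbf 1\{g(a_2+a_3)>0\}.$$
The feature is endogenous. Yet every episode has the same return as it would with the exogenous feature $(0,g,0)$. For that feature $V(\emptyset)=1/2$ and $V([1])=1$. The lower bound in Theorem 3(b) gives $N_{\rm shared}(d,v)=\Omega(d)$ for $1/2<v<1$.

## 6 Conclusion

Under the stated assumptions, the cost of irrelevant features in return-only linear policy search is determined by the leap structure of the environment when seeds are fresh. When seeds are shared, it is determined up to logarithms by whether the endogenous features suffice. Hard-thresholding a neutral mutation finds those features with logarithmically many episodes, even for discontinuous returns.

Except in Theorem 1(b), the constants are not explicit, and the population in our proof of Theorem 1(a) is at least exponential in $H$. We have not tested the algorithms empirically. Polynomial dependence on $H$ for natural discontinuous tasks, the logarithmic gap in Theorem 3(b), and nonlinear policies remain open.

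## A Appendix

### A.1 Proof of Lemma 1

For $S\subseteq[k]$ and $j\notin S$, define
$$\Gamma_S=C-W_SW_S^\top,\qquad \lambda(j\mid S)=W_j^\top\Gamma_S^{-1}W_j .$$
The leverage $\lambda(j\mid S)$ is nondecreasing in $S$. Summing over ordered tuples of distinct features outside $A$, let
$$X=\sum_{(j_1,\dots,j_\ell)}\ \prod_{i=1}^{\ell}\lambda\big(j_i\mid A\cup\{j_1,\dots,j_{i-1}\}\big).$$
We show that $\mathbb E_\iota X\le Kd^{-\ell}$ and that $c_A(\theta,\iota)\le KX$.

**Averaging.** The positions of $S$ determine $\Gamma_S=I+\sum_{i\notin\iota(S)}\theta_i\theta_i^\top$. Taking a trace gives $\sum_{i\notin\iota(S)}\theta_i^\top\Gamma_S^{-1}\theta_i\le p$. Hence, for $S\supseteq A$, the conditional mean of $\lambda(j\mid S)$ is at most $p/(d-k)$. Revealing positions one at a time gives $\mathbb E_\iota X\le(kp/(d-k))^\ell$.

**Removing large leverages.** Let $\epsilon\le1/2$ be a small constant, fixed below, and put $\kappa=\epsilon^2/(4k)$. Start with an empty list $J$. While $|J|<\ell$ and some $j\notin A\cup J$ has $\lambda(j\mid A\cup J)>\kappa$, append it to $J$.

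If $|J|$ reaches $\ell$, then $X\ge\kappa^\ell$ and we are done. Otherwise put $S=A\cup J$. Closedness gives $Q(W_S,C)=Q(W_A,C)$. For $j\notin S$, the vector $u_j=\Gamma_S^{-1/2}W_j$ satisfies $|u_j|^2=\lambda(j\mid S)\le\kappa$.

**A holomorphic likelihood ratio.** Under a reference law $\mathbb P$, let $y_1,\dots,y_H$ be i.i.d. $\mathcal N(0,I_p)$ and independent of $\omega$, and set $a_t=W_Ss_t+\Gamma_S^{1/2}y_t$. For complex $p\times k$ matrices $U$ with $\|U\|<1$, define the holomorphic function
$$L(U)=\prod_{t=1}^H\frac{\exp\big(\frac12|y_t|^2-\frac12(y_t-Us_t)^\top(I-UU^\top)^{-1}(y_t-Us_t)\big)}{\det(I-UU^\top)^{1/2}},$$
using the branch with $L(0)=1$.

For $T\subseteq[k]\setminus S$, put $U_T=\Gamma_S^{-1/2}W_T$. Under $L(U_T)\,d\mathbb P$, the conditional law of $y_t$ given $(\omega,y_{<t})$ is $\mathcal N(U_Ts_t,I-U_TU_T^\top)$. The return then has law $Q(W_{S\cup T},C)$.

If $\|U\|\le\epsilon$, the matrix $(I-UU^\top)^{-1}$ has norm at most $4/3$ and is within $\epsilon$ of $I$. Each exponent above then has modulus at most $2\epsilon(|y_t|^2+|s_t|^2)$. Thus
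$$|L(U)|\le\bar L:=2^{pH}\exp\big(2\epsilon(|y|^2+HM^2)\big).$$
By Assumption 1, we can fix $\epsilon$ so that $\mathbb E\bar L^2<\infty$. This choice does not depend on $\theta$ or $d$.

**Cancellation of low orders.** Define the mixed differences
$$\Delta_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}L(U_{T'}),\qquad\text{so that}\qquad L(U_{[k]\setminus S})-1=\sum_{T\ne\emptyset}\Delta_T .$$
If $u_j=0$ for some $j\in T$, then $\Delta_T=0$. Otherwise, multiply each column $u_j$, $j\in T$, by a complex variable $\zeta_j$ with $|\zeta_j|\le\rho_j:=2\sqrt\kappa/|u_j|$. Then $\rho_j\ge2$, and the resulting matrix has norm at most $\epsilon$.

For $g$ holomorphic on a neighborhood of the disc of radius $\rho\ge2$, Cauchy's formula gives $|g(1)-g(0)|\le(2/\rho)\sup_{|\zeta|=\rho}|g|$. Applying this in each variable yields
$$|\Delta_T|\le\bar L\prod_{j\in T}\frac{|u_j|}{\sqrt\kappa}.$$

If $1\le|T|<\ell-|J|$, closedness gives $\mathbb E[L(U_{T'})\mid R]=1$ for every $T'\subseteq T$. Hence $\mathbb E[\Delta_T\mid R]=0$. Since each factor $|u_j|/\sqrt\kappa$ is at most one,
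$$\chi^2(Q(W,C)\,\|\,Q(W_A,C))=\Big\|\sum_{|T|\ge\ell-|J|}\mathbb E[\Delta_T\mid R]\Big\|_{L^2}^2\le K\sum_{|T|=\ell-|J|}\ \prod_{j\in T}\lambda(j\mid S).$$
The tuple formed by $J$ followed by $T$ contributes at least $\kappa^{|J|}\prod_{j\in T}\lambda(j\mid S)$ to $X$. So the right side is at most $KX$. ∎

### A.2 Proof of Lemma 2

**(i)** The Gaussian density is at most one, and $S_h$ preserves Lebesgue measure. For every continuous compactly supported $g$,
$$D(h)\le\|R-R\circ S_h\|_{L^1}\le2\|R-g\|_{L^1}+\|g-g\circ S_h\|_{L^1}.$$
The last term tends to zero with $\sup|h|$, and such functions $g$ are dense in $L^1$.

**(ii)** Every subsequence has a further subsequence along which $R\circ S_{h_n}^{-1}\to R$ almost everywhere. These nonnegative functions all have the same integral as $R$. Scheffé's lemma therefore gives convergence in $L^1$ along the whole sequence. Thus, for $a\sim\mu$, the law of $a-h_n(a)$ converges to $\mu$.

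We prove by induction on $t$ that the component $h_{n,t}$ tends to zero in probability. By the induction hypothesis and Slutsky's theorem, $(a_{<t},a_t-h_{n,t})$ converges in law to $(a_{<t},a_t)$.

Let $\varphi_\zeta(a_{<t})=\mathbb E[e^{i\zeta\cdot a_t}\mid a_{<t}]$, defined through a regular conditional law. Since $h_{n,t}$ is a function of $a_{<t}$, every bounded continuous $g$ satisfies
$$\mathbb E\big[g(a_{<t})\,\varphi_\zeta(a_{<t})\,(e^{-i\zeta\cdot h_{n,t}}-1)\big]\to0.$$
Approximation in $L^1$ extends this to bounded Borel $g$. Take $g=\overline{\varphi_\zeta}$, take real parts, and average over $\zeta\sim\mathcal N(0,I_p)$. Dominated convergence gives
$$\mathbb E\,\Psi(a_{<t},h_{n,t})\to0,\qquad\text{where}\quad\Psi(x,u)=\mathbb E_\zeta\big[|\varphi_\zeta(x)|^2(1-\cos(\zeta\cdot u))\big].$$

For each $x$, the function $\Psi(x,\cdot)$ is continuous. It is positive for $u\neq0$, because $\varphi_\zeta(x)\ne0$ for small $\zeta$. By the Riemann–Lebesgue lemma it has a positive limit at infinity. Hence $m_\eta(x):=\inf_{|u|\ge\eta}\Psi(x,u)>0$ for every $\eta>0$. For any $\gamma>0$,
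$$\mu(|h_{n,t}|\ge\eta)\le\mu(m_\eta(a_{<t})<\gamma)+\gamma^{-1}\,\mathbb E\,\Psi(a_{<t},h_{n,t}).$$
Let $n\to\infty$ and then $\gamma\to0$. ∎

### A.3 Proof of Theorem 1

**Reduction to $H+1$ variables.** Fix $j\in\mathcal E$ and an $\omega$ that witnesses its endogeneity and has $\int R<\infty$. For $x=(w,\beta)\in\mathbb R\times\mathbb R^H$, put
$$h[x]_t=(ws_{t,j}+\beta_t)e_1,\qquad D(x)=D(h[x]).$$
We claim that
$$D(x_n)\to0\iff x_n\to0. \tag{3}$$
If $x_n\to0$, Lemma 2(i) applies. Conversely, if $D(x_n)\to0$, Lemma 2(ii) gives $w_ns_{t,j}+\beta_{n,t}\to0$ in $\mu$-probability for every $t$. Choose $t$ such that $s_{t,j}$ is not $\mu$-almost surely constant. Subtracting the values at two independent samples from $\mu$ gives $w_n\to0$, and then $\beta_n\to0$.

With probability $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$, the set $\mathcal I$ contains $\iota(j)$ and no other native coordinate. In that case $\theta(y)$ implements the feedback $h[\Phi y]$, where
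$$\Phi y=\Big(P_y(\iota(j)),\ \Big(\sum_{i\in\mathcal I\setminus\{\iota(j)\}}P_y(i)\,\xi_{t,i}\Big)_{t\le H}\Big).$$
The linear map $\Phi:\mathbb R^{H+2}\to\mathbb R^{H+1}$ has a nontrivial kernel.

Finally, consider any $r$ distinct integers $i_1,\dots,i_r\in[d]$. The coefficients of each Lagrange basis polynomial for these nodes have $\ell_1$ norm at most $(d+1)^{r-1}$. Therefore
$$\max_l|P_y(i_l)|\ge\frac{|y|}{r(d+1)^{r-1}}. \tag{4}$$
If $|P_y(\iota(j))|$ is below the right side, at most $r-1$ coordinates have a value that small, and step 4 returns $\iota(j)$.

**Part (a): constants.** By (3), we can choose $\tau>0$ and then $\rho>0$ so that
$$D(x)\le2\tau\ \Rightarrow\ |x|\le1,\qquad\qquad |x|\le\rho\ \Rightarrow\ D(x)\le\tau/2. \tag{5}$$
The first implication persists when $\tau$ decreases, and the second when $\rho$ decreases. Thus one deterministic pair $(\tau,\rho)$ works, for each $j\in\mathcal E$, on a set of $\omega$ of positive probability. These sets are coanalytic, and so measurable for the completed law.

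Condition on such an $\omega$, on distractors bounded by $d$, and on a set $\mathcal I$ as above. For large $d$, this event has probability bounded away from zero, and $\|\Phi\|\le rd^{r+1}\le d^{r+2}$. So $\|\Phi B\|\le1$ initially.

Put $\epsilon=1/(20r)$ and $\Lambda=60r$. Call a generation *accurate* if both of the following hold:

- $|\widehat D_i-D(\Phi Bu_i)|\le\tau/2$ for every $i$;
- some $u_i$ lies within $\rho/\Lambda$ of a unit vector in $\ker(\Phi B)$.

Choose $n$ so that the second condition fails with conditional probability at most $\epsilon/4$. Then use Hoeffding's inequality to choose $N$ so that the same is true of the first. Neither choice depends on $d$. By Markov's inequality, with probability at least $1/2$ at most $\epsilon G$ generations are inaccurate. Assume this event.

**Part (a): potential.** Let $\nu=\log_2\max\{\|\Phi B\|,\Lambda/2\}$. It starts at its minimum possible value and changes as follows.

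- In an accurate generation that stretches $B$, (5) gives $|\Phi Bu_i|\le1$. So $\|\Phi B\|$ grows by at most $1$, and $\nu$ grows by at most $\log_2(1+2/\Lambda)\le\epsilon$.
- In an accurate generation with $\|\Phi B\|\le\Lambda$, some $|\Phi Bu_i|\le\rho$, so (5) forces a stretch. Hence an accurate generation that contracts $B$ has $\|\Phi B\|>\Lambda$ and lowers $\nu$ by $1$.
- Any generation raises $\nu$ by at most $1$.

The increases of $\nu$ total at most $2\epsilon G$. So there are at most $2\epsilon G$ accurate contractions, and at most $3\epsilon G$ contractions in all. At the end,
$$|P_y(\iota(j))|\le\|\Phi B\|\le30r\,2^{G/(10r)}. \tag{6}$$

A stretch doubles $\det B$, and a contraction multiplies it by $2^{-r}$. Thus $\log_2\det B$ increases by at least $G-3\epsilon(r+1)G\ge G/2$. Hadamard's inequality gives
$$|y|\ge d^{-(r+2)}\,2^{G/(2r)}.$$
For large $d$, the right side of (4) is therefore at least $d^{-2r-2}2^{G/(2r)}$. Its ratio to the bound in (6) is at least $d^{2r-2}/(30r)>1$. So $\iota(j)$ is returned.

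The union of the outputs of $\lceil c^{-1}\log(k/\delta)\rceil$ independent runs is the required list.

**Part (b).** Draw the seed and $\mathcal I$ as in Algorithm 1, and draw $H+1$ exploration seeds. For a step $\gamma>0$, form the $(H+1)\times r$ matrix
$$(J_\gamma)_{li}=\gamma^{-1}\big(f(\theta(\gamma e_i);z^l)-f(0;z^l)\big).$$
This costs $(H+1)(H+3)$ episodes. Take a unit vector $y_\gamma\in\ker J_\gamma$, and return the $r-1$ coordinates of $\mathcal I$ with the smallest $|P_{y_\gamma}(i)|$.

Suppose $\iota(j)$ is the only native coordinate in $\mathcal I$. Let $g(z)$ be the gradient at $x=0$ of $x\mapsto R(S_{h[x]}^{-1}z)$. Then $g(z)\cdot x=\nabla R(z)\cdot h[x](z)$.

If this vanishes for all $z$, then $R$ is constant along the flow of the bounded smooth field $h[x]$. Because the field is causal, its time-$u$ flow has the form $S_{h^u}$ with $h^u$ causal. Thus $D(h^u)=0$, and Lemma 2(ii) gives $h^u=0$ $\mu$-almost everywhere. Dividing by $u$ and letting $u\to0$ along a sequence gives $h[x]=0$ $\mu$-almost everywhere. As in the proof of (3), this forces $x=0$.

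The vectors $g(z)$ therefore span $\mathbb R^{H+1}$. So $\det(g(z^1),\dots,g(z^{H+1}))$ is a nonzero analytic function, and it is almost surely nonzero. As $\gamma\to0$, the matrix $J_\gamma$ converges to the matrix with rows $g(z^l)^\top\Phi$, whose kernel is $\ker\Phi$. Hence $P_{y_\gamma}(\iota(j))\to0$. By (4), almost surely $\iota(j)$ is returned for all small $\gamma$.

In $m$ independent trials, every $j\in\mathcal E$ is isolated at least once, except with probability $ke^{-m/(ek)}\le\delta/2$. A small enough deterministic $\gamma$ makes the remaining failure probability at most $\delta/2$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Put $A=A_{\ell-1}$ and fix its positions. Let $\mathbb P_0$ be the experiment that answers each query $\theta$ with an independent draw from $Q(W_A,C)$. It does not depend on the rest of $\iota$.

Let $\theta^1,\dots,\theta^n$ be the queries and $\theta^{n+1}$ the output. Put $c_i=c_A(\theta^i,\iota)$ and
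$$\eta=\min\{1/100,\ (v-V(A))^2\},\qquad \mathcal G_\iota=\Big\{\sum_{i\le n+1}c_i\le\eta\Big\}.$$
By (2), the learner fails on $\mathcal G_\iota$. By Lemma 1 and Markov's inequality, some $\iota$ satisfies
$$\mathbb P_0(\mathcal G_\iota)\ge1-K(n+1)d^{-\ell}.$$

For this $\iota$, halt the learner just before any query that would take $\sum c_i$ above $\eta$. The halted transcript, including the learner's coins, determines $\mathcal G_\iota$. Let $L_i$ be its likelihood ratio after $i$ steps, of the true law $\mathbb P_\iota$ with respect to $\mathbb P_0$.

Each executed query has $\chi^2$ divergence $c_i<1$, so $\mathbb E_0[L_i^2\mid\text{past}]=L_{i-1}^2(1+c_i)$. Hence $L_i^2\exp(-\sum_{l\le i}c_l)$, stopped at the halting time, is a supermartingale. It follows that $\mathbb E_0L_n^2\le e^\eta$.

The halted transcripts are thus within total variation $\frac12\sqrt{e^\eta-1}<0.1$. The failure probability under $\mathbb P_\iota$ is at least $0.9-K(n+1)d^{-\ell}$. This forces $n=\Omega(d^\ell)$.

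**Upper bound: selection from a short list.** Choose $p$ random coordinates as *spares*. With probability $1-O(1/d)$ they are all distractors, which we assume.

Let $(W,C)$ be admissible with $W$ supported on $A$, and write $C=I+WW^\top+ZZ^\top$ with $Z\in\mathbb R^{p\times p}$. For an injection $\pi$ from $A$ into the nonspare coordinates, let $\theta[\pi]$ have column $W_j$ at $\pi(j)$, the matrix $Z$ on the spares, and zeros elsewhere. If $\pi=\iota|_A$, its return has law $Q(W,C)$.

Suppose $v<V(A)$ and we have a list $\mathcal L\supseteq\iota(A)$ of size $O(1)$. Choose such a pair with mean above $v$, estimate the fitness of $\theta[\pi]$ for every $\pi$ into $\mathcal L$, and output the best. By Hoeffding's inequality, $O(1)$ episodes succeed with probability $0.99$.

**Upper bound: building the list.** Start from $A=\emptyset$ and $\mathcal L=\emptyset$. While $A$ is not $\ell$-closed, choose a smallest set $T\subseteq[k]\setminus A$ that violates closedness. Then $|T|\le\ell$, and $A$ is $(|T|-1)$-closed. We show how to enlarge $\mathcal L\supseteq\iota(A)$ so that it also contains $\iota(T)$, and then we replace $A$ by $A\cup T$. After at most $k$ stages, $A$ is $\ell$-closed, so it contains $A_\ell$ and the selection step applies.

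Choose an admissible $(W,C)$, with $W$ supported on $A\cup T$, and a threshold $b$ such that
$$q_1:=Q(W,C)([0,b])\ \ne\ q_0:=Q(W_A,C)([0,b]).$$
First suppose $\iota|_A$ is known. Each extension $\pi$ of it to $A\cup T$ defines a coin, namely whether the return of $\theta[\pi]$ is at most $b$. There are at most $d^\ell$ coins, and the true extension has bias $q_1$.

If $\pi(T)$ contains a distractor, the policy uses fewer than $|T|$ native features outside $A$. Its bias is then exactly $q_0$. So at most $k^k$ coins have a bias other than $q_0$.

We use sequential elimination, as in Malloy and Nowak [2014]. Let $\delta=1/(100k)$. In round $i=1,\dots,\lceil\ell\log_2d\rceil$, flip each surviving coin $Ki$ times. Keep it if its frequency lies on the $q_1$ side of a fixed point strictly between $q_0$ and $q_1$.

For large $K$, the true coin survives all rounds with probability at least $1-\delta$, and a coin of bias $q_0$ survives each round with probability at most $1/4$. The expected number of flips is at most
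$$\sum_{i\le\lceil\ell\log_2d\rceil}(d^\ell4^{1-i}+k^k)\,Ki=O(d^\ell).$$
Some coin of bias $q_0$ survives to the end with probability at most $d^{-\ell}$. Abort if the flips exceed $1/\delta$ times the displayed bound, or if more than $k^k$ coins survive at the end. Otherwise add the survivors' coordinates to $\mathcal L$.

Since $\iota|_A$ is unknown, run this procedure for each of the $O(1)$ injections $A\to\mathcal L$. The abort rules keep the cost at $O(d^\ell)$ and the list size at $O(1)$. The correct run adds $\iota(T)$ with probability at least $1-2\delta-d^{-\ell}$. The overall success probability exceeds $0.9$ for large $d$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Gaussian distractors are bounded by $d$ with probability $1-o(1)$. Theorem 1(a), followed by the selection step of Appendix A.4 with $A=\mathcal E$, gives the upper bound.

Now suppose that $R$ takes $q$ values. Once its coins are fixed, a learner with $n$ episodes has at most $q^n$ possible outputs. By (2) and Lemma 1 with $A=\emptyset$ and $\ell=1$, each output succeeds for at most a fraction $K/d$ of the placements. Hence $q^nK/d\ge2/3$, and $n=\Omega(\log d)$.

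**Part (b): upper bound.** Choose an admissible $(W,C)$ with mean $v+4\gamma$, where $\gamma>0$. With $Z$ as in Appendix A.4, put $W'=[W\ Z]$ and $k'=k+p$. For a map $\pi:[k']\to[d]$, let $\theta[\pi]$ place column $W'_l$ at coordinate $\pi(l)$, adding columns that land together. Some injective $\pi$ has fitness $v+4\gamma$. We estimate all these fitnesses simultaneously.

First use Theorem 1(a) to obtain, with probability $0.99$, a list $\mathcal L\supseteq\iota(\mathcal E)$ of size $O(1)$. By Assumption 3, each coordinate $i\notin\mathcal L$ has a time series $X_i\in\mathbb R^H$ fixed by the environment seed. A *round* uses one new environment seed and has three steps.

1. Choose $m$ random reference coordinates outside $\mathcal L$.
2. For each $i\notin\mathcal L$ and each reference $i'$, estimate $D(0,X_i-X_{i'})$ on $N$ exploration seeds. This compares the zero policy with the policy whose only nonzero row is the first, equal to $e_i-e_{i'}$. Let $\operatorname{rep}(i)$ be the reference with the smallest estimate. For $i\in\mathcal L$, set $\operatorname{rep}(i)=i$.
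3. For each map $\pi'$ from $[k']$ into the union of $\mathcal L$ and the references, run $\theta[\pi']$ with a new exploration seed. For an arbitrary $\pi$, let $Y(\pi)$ be the return obtained for $\operatorname{rep}\circ\pi$.

For constant $m$ and $N$, a round costs $O(d)$ episodes. We claim that, given $\eta>0$, these constants can be chosen so that for large $d$ and each $i\notin\mathcal L$,
$$\mathbb P\Big(\int R>0\ \text{ and }\ |X_i-X_{\operatorname{rep}(i)}|>\eta\Big)\le\eta. \tag{7}$$

Apply Lemma 2 to constant shifts. It gives $\tau,\rho>0$ such that, outside an event of probability $\eta/4$, the condition $\int R>0$ implies
$$D(0,\beta)\le3\tau\Rightarrow|\beta|\le\eta,\qquad\qquad|\beta|\le\rho\Rightarrow D(0,\beta)\le\tau.$$
The vector $X_i$ has one of at most $k+1$ laws, none depending on $d$. With probability $1-O(m/d)$, the references are distractors other than $i$. Their series are then i.i.d. Gaussian and independent of $X_i$.

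For large $m$, one reference therefore lies within $\rho$ of $X_i$, except with probability $\eta/4+O(m/d)$. For large $N$, all $m$ estimates for $i$ have error at most $\tau$, except with probability $\eta/4$. On the remaining event, the selected reference has $D\le3\tau$. This proves (7).

Now condition on the environment seed and on $\operatorname{rep}$. The policies $\theta[\pi]$ and $\theta[\operatorname{rep}\circ\pi]$ have equal weights on $\mathcal L$. They differ only by a fixed offset added to $z$. If each replaced series moves by at most $\eta$, this offset has norm at most $k'\|W'\|\eta$. That norm bounds the total variation between the two shifted Gaussian laws, and hence the difference of expected returns. If $\int R=0$, both returns vanish almost surely, since the actions have a density. Thus, for small $\eta$,
$$|\mathbb EY(\pi)-F_\iota(\theta[\pi])|\le k'\eta(1+\|W'\|)\le\gamma/2.$$

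Average $Y(\pi)$ over $O(\log d)$ independent rounds. By Hoeffding's inequality and a union bound over the $d^{k'}$ maps, all averages are within $\gamma$ of the true fitnesses with probability $0.99$. The maximizer then has fitness at least $v+2\gamma$.

**Part (b): lower bound, reduction to linear measurements.** Suppose the learner uses $n\le d$ episodes. After relabeling, it uses only the first $n$ seeds of each type. Fix and reveal the positions of $\mathcal E$. Also reveal these exploration seeds and the components $\omega$ of these environment seeds.

With probability at least $0.99$, all the revealed $\omega$ satisfy $M(\omega)\le M_*:=K\sqrt{\log d}$. If $M$ is bounded, take $M_*$ constant instead. Condition on revealed values with this property.

Let $d'=d-|\mathcal E|$. By Assumption 3, for each environment seed and time $t$, the observations outside $\iota(\mathcal E)$ form a fixed vector in $\mathbb R^{d'}$. An episode's return can be computed from the inner products of these $H$ vectors with the $p$ restricted rows of $\theta$.

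By Gram–Schmidt, the learner can therefore be simulated with at most $np$ adaptive *measurements*. Each measurement chooses a seed and a unit vector orthogonal to the vectors used earlier on that seed, and receives the $H$ inner products.

Let $\mathbb P_0$ be the experiment in which all $d'$ coordinates are distractors. Under $\mathbb P_0$, every answer is a fresh $\mathcal N(0,I_H)$ vector. Given $\iota$, let $u_l$ collect the entries of the $l$-th measurement vector at the exogenous native positions. Put
$$\eta=\frac1{500H(1+M_*^2)},\qquad \mathcal G_\iota=\Big\{\sum_l|u_l|^2\le\eta\ \text{ and }\ F_\iota(\text{output})\le v\Big\}.$$
For a uniform extension $\iota$, we have $\mathbb E_\iota|u_l|^2\le k/d'$. Markov's inequality, (2), and Lemma 1 with $A=\mathcal E$ and $\ell=1$ give
$$\mathbb E_\iota\,\mathbb P_0(\mathcal G_\iota)\ge1-\frac{npk}{d'\eta}-\frac Kd. \tag{8}$$

**Part (b): lower bound, change of measure.** Fix $\iota$, and halt before a measurement would take $\sum|u_l|^2$ above $\eta$. Consider one executed measurement, with restricted vector $u$, and one time $t$. Let $U$ have as rows the earlier restricted vectors on the same seed. Let $Y$ be their answers at time $t$, and let $s$ be the vector of exogenous native features at that time.

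Under $\mathbb P_\iota$, fixed orthonormal measurements with restriction $U$ have mean $Us$ and covariance $I-UU^\top$. Adaptively chosen vectors are determined by earlier answers and the learner's coins, so the usual Gaussian conditioning formula applies. The new answer has conditional law $\mathcal N(b,1-\alpha)$, independently over $t$, where
$$b=u^\top(I-U^\top U)^{-1}(s-U^\top Y),\qquad\alpha=u^\top(I-U^\top U)^{-1}u.$$
Before halting, $\|(I-U^\top U)^{-1}\|\le2$ and $\alpha\le1/2$. Consequently,
$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(b,1-\alpha)\big)\le\alpha+b^2\le|u|^2\big(2+8M_*^2+8|U^\top Y|^2\big).$$

For fixed $t$, concatenate the vectors $U^\top Y$ over all seeds. Under $\mathbb P_0$, this is a martingale whose final second moment is at most $\eta$. By Doob's inequality, its maximal squared norm has mean at most $4\eta\le1$. The chain rule now bounds the KL divergence between the halted transcripts by
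$$H\eta(10+8M_*^2)\le1/50.$$
By Pinsker's inequality, their total variation is at most $0.1$.

The halted transcript determines $\mathcal G_\iota$. By (8), the failure probability averaged over $\iota$ is at least
$$0.99\Big(0.9-\frac{npk}{d'\eta}-\frac Kd\Big).$$
For this to be at most $1/3$, we need $n=\Omega(d/(1+M_*^2))$. This gives both stated lower bounds. ∎

### A.6 Proof of Remark 3

Each algorithm used for Theorems 2 and 3 can be tuned to succeed with probability $0.9$ for large $d$. It depends on the environment only through a finite list of constants that does not depend on $d$.

These constants can be taken rational. Indeed, $Q(W,I+WW^\top+ZZ^\top)$ is continuous in $(W,Z)$ in total variation, by the Gaussian KL formula, the chain rule and Assumption 1. Also, two distinct distribution functions differ at a rational point.

Enumerate the algorithms allowed in the given protocol, with all rational lists. Interleave them, giving the $i$-th a share $2^{-i}$ of the episodes. Once it outputs a policy, spend its share on evaluating that policy with fresh seeds. Accept the policy as soon as the mean of its first $m$ returns exceeds
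$$v+\sqrt{\log(100\cdot2^im^2)/(2m)}.$$
By Hoeffding's inequality, the probability of ever accepting a policy of fitness at most $v$ is at most $\sum_{i,m\ge1}(100\cdot2^im^2)^{-1}<0.02$.

Choose $v'>v$ in the same open interval of targets. The algorithm designed for $v'$ has an index independent of $d$. With probability $0.9$ it outputs a policy of fitness above $v'$, which is then accepted within $O(1)$ evaluations with probability $0.99$. The total cost is within a constant factor of that algorithm's cost. ∎
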